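# A sharp condition for optimal range-based spot volatility estimation

Claude

*Autonomous unpublished manuscript*

*JEL classification:* C14, C22

*Keywords:* Spot volatility; Range-based estimation; High-frequency data; Decision theory; Total variation

**Abstract.** We study spot volatility estimation from $k$ consecutive candlesticks of an Itô semimartingale with finite-activity jumps, observed without noise. For fixed $k$ and Hölder continuous volatility, Bollerslev, Li and Li (2024) found the estimators that minimize Stein's or quadratic risk among fixed, almost everywhere continuous, scale-equivariant rules. We show that the candlesticks approach scaled Brownian candlesticks in total variation, under an explicit condition that links $k$ to the $L_2$ modulus of continuity of volatility and allows $k$ to grow. Under this condition, at each price process, the same estimators minimize truncated asymptotic risk among all sequences of measurable equivariant rules. They are also minimax among all rules over the rescalings of that process. For concave squared moduli and windows that start one interval after the target time, the condition cannot be weakened.

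## 1. Introduction

A candlestick records the open, high, low and close prices over a time interval. It has been known since Parkinson (1980) and Garman and Klass (1980) that these prices say much more about volatility than the return alone. Saichev et al. (2009) and Meilijson (2011) refined this analysis in the Brownian model. Li et al. (2024) carried it over to nonparametric spot estimation, using the fixed-$k$ approach of Bollerslev et al. (2021).

Our starting point is the optimality theorem of Bollerslev, Li and Li (2024), henceforth BLL. They derive asymptotic minimum-risk equivariant (AMRE) estimators, in closed form for one candlestick and in semi-closed form for several. Bollerslev et al. (2026) make the latter computable through an integral representation. This theory holds the number $k$ of candlesticks fixed. A competing estimator must be a scale-equivariant function of the data that is continuous almost everywhere and does not change with the sampling frequency.

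The restrictions come from the underlying coupling, which approximates the data by Brownian candlesticks up to an $o_p(1)$ error. Such an approximation does not control rules that examine the data ever more finely. It therefore leaves open whether, for a given stochastic volatility process, candlesticks contain information that the Brownian limit misses.

We answer this question. Let $\Delta_n$ be the sampling interval, $h_n$ the length of the smallest interval containing the estimation window and the target time, and $\omega$ an $L_2$ modulus of continuity of volatility. The deciding quantity is

$$
\Lambda_n\equiv k\left(\omega(h_n)^2+\int_0^{\Delta_n}\frac{\omega(x)^2}{x}\,dx\right).\tag{1.1}
$$

We keep BLL's noise-free model with finite-activity jumps and their two loss functions, and prove three results.

1. If $\Lambda_n\to0$, the $k$ normalized candlesticks jointly approach independent Brownian candlesticks in total variation. We give an explicit error bound (Theorem 1).
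2. Under the same condition, the AMRE estimator minimizes truncated asymptotic risk among all sequences of measurable equivariant rules, and is asymptotically unique in doing so. Without equivariance, it is minimax over the rescalings of the given process (Theorem 2). For $\kappa$-Hölder volatility and $h_n=O(k\Delta_n)$, this covers every $k=o(\Delta_n^{-2\kappa/(1+2\kappa)})$.
3. Suppose that $\omega^2$ is concave and the window starts one interval after the target time. If $\Lambda_n\not\to0$, the optimality theorem fails for some process with modulus $\omega$. If the integral in (1.1) diverges, there is even a process whose spot volatility can be estimated consistently from a single candlestick, along a subsequence of sampling intervals (Theorem 3).

The estimators themselves are not new. Our decision-theoretic arguments within the Brownian model are also classical (Pitman, 1939; Girshick and Savage, 1951; Ibragimov and Has'minskii, 1981). The contribution is the approximation that transfers these arguments to each individual semimartingale, together with its converse.

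Existing couplings for spot estimation, such as those of Jacod et al. (2021) and Yan et al. (2026), approximate particular return-based statistics up to a small error. In probability theory, Bras et al. (2022) bound the total variation distance between terminal values of diffusions in small time, and Bally and Caramellino (2017) obtain densities under logarithmic continuity of the coefficients. Closest to our key inequality is the entropy bound of Eldan et al. (2020) for the terminal value of a martingale, which uses the same singular weight as our Lemma A.3. Their argument converts volatility errors into drift, which preserves the close but not the high and the low. We use a time change instead. Our counterexamples borrow the lacunary structure of Riesz products. They are related to the singular transition laws of Fabes and Kenig (1981), and the integral in (1.1) has the square-Dini form used for harmonic measure by Fabes et al. (1984).

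Section 2 presents the setting and the results. Section 3 works out two examples, and Section 4 concludes. The Appendix contains the proofs.

## 2. Range-based estimation with general decision rules

### 2.1. Theoretical setting and coupling in total variation

On a filtered probability space satisfying the usual conditions, let the log price be

$$
P_t=P_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s+J_t,\qquad 0\le t\le T.\tag{2.1}
$$

Here $b$ and $\sigma>0$ are càdlàg and adapted, and $W$ is a Brownian motion. The process $J$ is the sum of its jumps and has spot Lévy measure $F_t$. The target is $\sigma_t^p$, for a fixed time $t$ and a real number $p\neq0$.

The estimation window $[s_n,s_n+k\Delta_n]\subset[0,T]$ is deterministic and consists of $k=k_n$ intervals of length $\Delta_n$. For the $j$th interval, $c_j=(r_j,u_j,l_j)$ denotes the close, high and low, each measured from the open and divided by $\sqrt{\Delta_n}$. Write $\boldsymbol c=(c_1,\dots,c_k)$. Throughout, $h_n\to0$, and $k$ is either fixed or tends to infinity.

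Let $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_k)$ consist of independent copies of $(B_1,\sup_{[0,1]}B,\inf_{[0,1]}B)$, where $B$ is a standard Brownian motion. Let $g$ be the density of $\zeta_1$. Fix a nondecreasing function $\omega$ with $\omega(0)=\omega(0+)=0$.

**Assumption 1.** There are stopping times $T_m\uparrow\infty$ and constants $K_m$ such that

(i) $|b_s|+\sigma_s+\sigma_s^{-1}+F_s(\mathbb R\setminus\{0\})\le K_m$ for $s\le T_m$;

(ii) $\mathbb E|\sigma_{s\wedge T_m}-\sigma_{s'\wedge T_m}|^2\le K_m\,\omega(|s-s'|)^2$ for $s,s'\in[0,T]$.

BLL's assumption is the case $\omega(x)=x^\kappa$. In that case $\Lambda_n\to0$ holds automatically when $k$ is fixed. We write $d_{\rm TV}$ for the total variation distance between the laws of two random elements.

**Theorem 1.** *Under Assumption 1, there are constants $K_m'$, depending only on $K_m$, such that for all $m$ and $n$ and every $\mathcal F_{s_n}$-measurable random vector $Y$,*

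$$
d_{\rm TV}\big((Y,\boldsymbol c/\sigma_{s_n}),\,(Y,\boldsymbol\zeta)\big)\le \mathbb P(T_m\le T)+K_m'\sqrt{\Lambda_n+k\Delta_n},\tag{2.2}
$$

*where $\boldsymbol\zeta$ is independent of $Y$. In particular, the distance tends to zero if $\Lambda_n\to0$.*

Take $Y=\sigma_{s_n}$ and use a maximal coupling given $Y$. If $\Lambda_n\to0$, then on an extension of the probability space $\boldsymbol c=\sigma_{s_n}\boldsymbol\zeta$ holds exactly, with probability tending to one. The approximation therefore applies to all statistics at once.

### 2.2. Optimal estimation with fixed or growing windows

The loss $L$ is either Stein's loss, $x-\log x-1$, or the quadratic loss, $(x-1)^2$. An *estimator* is any sequence $S_n=f_n(\boldsymbol c)$ with nonnegative Borel functions $f_n$. It is *equivariant* if $f_n(\lambda\boldsymbol c)=\lambda^pf_n(\boldsymbol c)$ for all $\lambda>0$.

Assumption 1 gives moment bounds only up to the times $T_m$, so we truncate the loss before taking limits. The truncated risk at the rescaled price $\lambda P$ is

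$$
R_{n,M}(S;\lambda)\equiv\mathbb E\left[M\wedge kL\!\left(\frac{f_n(\lambda\boldsymbol c)}{(\lambda\sigma_t)^p}\right)\right].
$$

Define the lower and upper asymptotic risks by

$$
\underline R(S)\equiv\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{\lambda>0}R_{n,M}(S;\lambda),\qquad
\overline R(S)\equiv\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\lambda>0}R_{n,M}(S;\lambda).
$$

For an equivariant estimator $\lambda$ cancels, so these are risks at the single process $P$. For the estimators admitted by BLL, both equal $k$ times BLL's asymptotic risk.

Set

$$
\mathcal M_q(\boldsymbol c)\equiv\int_0^\infty x^{3k+q-1}\prod_{j=1}^kg(xc_j)\,dx,\qquad
\hat f_k\equiv\begin{cases}\mathcal M_0/\mathcal M_p&\text{under Stein's loss},\\ \mathcal M_p/\mathcal M_{2p}&\text{under quadratic loss},\end{cases}\tag{2.3}
$$

with $\hat f_k=0$ where the ratio is undefined or infinite. Then $\hat S_n\equiv\hat f_k(\boldsymbol c)$ is the AMRE estimator in Pitman's integral form; see Bollerslev et al. (2026). For $k=1$ and $p\in\{1,2\}$, it agrees almost everywhere with the formulas in BLL's Theorem 2.

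Let $I$ be the Fisher information about $\theta$ in the observation $e^\theta\zeta_1$. Lemma A.1 shows that $0<I<\infty$. The numerical Cramér–Rao bound of Meilijson (2011) corresponds to $I\approx16.9$. Put

$$
\rho\equiv\begin{cases}k\,\mathbb E L(\hat f_k(\boldsymbol\zeta))&\text{if $k$ is fixed},\\ L''(1)\,p^2/(2I)&\text{if }k\to\infty.\end{cases}
$$

In both cases $0<\rho<\infty$.

**Theorem 2.** *Suppose that Assumption 1 holds and $\Lambda_n\to0$. Then, for either loss:*

*(a) $\underline R(\hat S)=\overline R(\hat S)=\rho$. If $k\to\infty$, then also $\sqrt k(\hat S_n/\sigma_t^p-1)\xrightarrow{d}\mathcal N(0,p^2/I)$.*

*(b) Every estimator $S$ satisfies $\underline R(S)\ge\rho$.*

*(c) If $S$ is equivariant and $\overline R(S)=\rho$, then $S_n/\hat S_n=1+o_p(k^{-1/2})$.*

**Comment 1.** BLL's optimality statement is the special case in which $k$ is fixed, $\omega(x)=x^\kappa$, and $f_n=f$ is equivariant and continuous almost everywhere.

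**Comment 2.** A minimax bound over the whole model would follow from the Brownian submodel alone. Part (b) is stronger because it holds separately for each process. It applies even to rules designed with full knowledge of the law of $P$ up to scale, including its leverage effect.

### 2.3. Necessity of the condition

Each of the two terms in (1.1) is needed.

**Theorem 3.** *Let $t=0$ and $s_n=\Delta_n$, so that $h_n=(k+1)\Delta_n$.*

*(a) Suppose that $\omega$ is concave and $\limsup_nk\omega(h_n)^2>0$. Then there are a continuous martingale $P$ satisfying Assumption 1 and an equivariant estimator $S$ with $\overline R(S)=\rho<\overline R(\hat S)$.*

*(b) Suppose that $\omega^2$ is concave, $k\omega(h_n)^2\to0$ and $\Lambda_n\not\to0$. Then, for every $\varepsilon>0$, there are a continuous martingale $P$ satisfying Assumption 1 and an equivariant estimator $S$ with $\underline R(S)<\varepsilon$. If $k$ is fixed, they can be chosen so that $S_n/\sigma_0^p\to1$ in probability along a subsequence. The whole sequence may be used if $(k+1)\Delta_{n+1}\le\Delta_n$ for all $n$.*

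**Comment 3.** Concavity of $\omega^2$ implies concavity of $\omega$. For such moduli and these windows, the conclusions of Theorem 2 therefore hold for all processes satisfying Assumption 1 *if and only if* $\Lambda_n\to0$.

**Comment 4.** Part (a) reflects ordinary smoothing bias. In part (b), small movements of volatility just before the close encode the error of a preliminary estimator in the fine digits of the closing price. An equivariant rule can read this error and remove it. The rule is tailored to the process and is not meant for practical use.

## 3. Two illustrations

Consider the windows of Theorem 3. First let $\omega(x)=x^\kappa$ with $0<\kappa\le1$. The first term in (1.1) dominates, and the necessary and sufficient condition is

$$
k=o\big(\Delta_n^{-2\kappa/(1+2\kappa)}\big).
$$

This gives $k=o(\Delta_n^{-1/2})$ for Brownian volatility, and $k=o(\Delta_n^{-1/6})$ for rough volatility with $\kappa=0.1$.

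Next let $\omega(x)=(\log(1/x))^{-a}$ for small $x$, with $a>0$ and $\omega$ constant thereafter. Logarithmic moduli arise in the models of Bayer et al. (2021). If $a\le1/2$, the optimality theorem fails already for one candlestick. If $a>1/2$, it holds throughout the class exactly when

$$
k=o\big((\log(1/\Delta_n))^{2a-1}\big).
$$

The usual undersmoothing requirement $k\omega(h_n)^2\to0$ would allow one more power of the logarithm. Undersmoothing alone therefore does not ensure optimality.

## 4. Concluding remarks

When $\Lambda_n\to0$, high-frequency candlesticks are asymptotically indistinguishable from scaled Brownian candlesticks. The AMRE estimators are then optimal without continuity restrictions on their competitors, for both fixed and growing windows. Theorem 3 shows that this condition is sharp. Our results do not cover microstructure noise or infinite-activity jumps. They also do not identify the best estimator on longer windows, where bias must be traded against variance.

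## Appendix A. Proofs

The letters $C$ and $c$ denote positive constants that may change between occurrences. Write $g_\theta$ for the density of $e^\theta\zeta_1$ and $w$ for the range of $\zeta_1$. Theorem 1 rests on three lemmas.

**Lemma A.1.** *There is a version of $g$ for which $\theta\mapsto g_\theta$ is pointwise continuous. The family $(g_\theta)$ is differentiable in quadratic mean, with $0<I<\infty$, and*

$$
\|\sqrt{g_\theta}-\sqrt{g_{\theta'}}\|_2^2\le \tfrac I4(\theta-\theta')^2,\qquad \int\sqrt{g_\theta g}\le e^{-c(\theta^2\wedge|\theta|)}.\tag{A.1}
$$

*Moreover, $w$ has finite moments of all real orders.*

**Proof of Lemma A.1.** Let $q_v$ be the density of $\sqrt v\,\zeta_1$. For Brownian motion started at zero and killed on leaving $(l,u)$, the resolvent density at $r$ with parameter $\gamma^2/2$ is

$$
\frac{2\sinh(\gamma((0\wedge r)-l))\,\sinh(\gamma(u-(0\vee r)))}{\gamma\sinh(\gamma(u-l))};
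$$

see Borodin and Salminen (2002, Appendix 1). Apply $-\partial_u\partial_l$ and use scaling. For almost every candlestick $y=(r,u,l)$ with $u-l=1$, and all $\gamma>0$, this gives

$$
\int_0^\infty e^{-\gamma^2v/2}q_v(y)\,dv=\frac{2\gamma}{\sinh\gamma}\big(H(0)\bar H(r)+\bar H(0)H(r)\big),
$$

where $H(x)=\sinh(\gamma(x-l))/\sinh\gamma$ and $\bar H(x)=\sinh(\gamma(u-x))/\sinh\gamma$.

The functions $H$ and $\bar H$ are Laplace transforms of the exit time from $(l,u)$, restricted to exit at the top and at the bottom. The factor $\gamma/\sinh\gamma$ is the transform of a sum of independent exponential variables with rates $\pi^2m^2/2$, $m\ge1$. In law, each of the first three is the sum of an exponential variable with rate $\beta=9\pi^2/2$ and an independent nonnegative variable. We may therefore take

$$
q_\cdot(y)=\psi*\mu_y,\qquad \psi(v)=\tfrac12\beta^3v^2e^{-\beta v}1_{\{v>0\}},
$$

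where $\mu_y$ is a positive measure on $[0,\infty)$ whose mass and first moment are bounded uniformly in $y$. This version is continuously differentiable in $v$. By the Cauchy–Schwarz inequality,

$$
(\partial_vq_v)^2/q_v\le(\psi'^2/\psi)*\mu_y,\qquad \psi'(v)^2/\psi(v)=C(2-\beta v)^2e^{-\beta v}\quad(v>0).
$$

The pair $(\log w,\zeta_1/w)$ has density $(z,y)\mapsto q_{e^{-2z}}(y)$, and $y$ ranges over a set of finite area. Multiplying $\zeta_1$ by $e^\theta$ translates $z$ by $\theta$. Hence

$$
I=2\iint v\,\frac{(\partial_vq_v(y))^2}{q_v(y)}\,dv\,dy<\infty.
$$

The square root of the density thus has a weak $z$-derivative with squared $L_2$ norm $I/4$. This yields differentiability in quadratic mean and the first bound in (A.1). Also $I>0$, because a density cannot be constant in $z$.

The moment assertion follows from Gaussian upper tails and the small-ball bound $\mathbb P(w\le x)\le Ce^{-c/x^2}$. Finally, the affinity $\int\sqrt{g_\theta g}$ is continuous, is less than one for $\theta\ne0$, and equals $1-I\theta^2/8+o(\theta^2)$ near zero. Splitting the integral at $|z|=|\theta|/2$ bounds it by $2\,\mathbb P(|\log w|\ge|\theta|/2)^{1/2}\le Ce^{-|\theta|}$. These facts give the second bound in (A.1). □

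The next lemma is a standard type of Hellinger estimate; compare Kakutani (1948) and Jacod and Shiryaev (2003, Chapter V).

**Lemma A.2.** *Let $(\mathcal H_i)$ be a filtration and let $Y$ be $\mathcal H_0$-measurable. Suppose that $\xi_i$ is $\mathcal H_i$-measurable with conditional density $g_{\theta_i}$ given $\mathcal H_{i-1}$, where $\theta_i$ is $\mathcal H_{i-1}$-measurable. Then, with $(\zeta_i)$ independent of $Y$,*

$$
d_{\rm TV}\big((Y,\xi_1,\dots,\xi_N),(Y,\zeta_1,\dots,\zeta_N)\big)^2\le I\sum_{i\le N}\mathbb E\theta_i^2.
$$

**Proof of Lemma A.2.** Put $Z_i=(g/g_{\theta_i})^{1/2}(\xi_i)$ and $V_i=Z_1\cdots Z_i$, with $V_0=1$. By (A.1),

$$
\mathbb E[Z_i\mid\mathcal H_{i-1}]\ge1-I\theta_i^2/8,\qquad \mathbb E[Z_i^2\mid\mathcal H_{i-1}]\le1.
$$

Take $x=V_{i-1}\wedge1$. Then $(1-V_i)_+^2\le(1-xZ_i)^2$, and the right side has conditional mean at most $(1-x)^2+I\theta_i^2/4$. Hence $\mathbb E(1-V_N)_+^2\le\frac I4\sum_i\mathbb E\theta_i^2$.

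For any Borel set $\Gamma$, successive conditioning gives

$$
\mathbb E[V_N^2\,1_\Gamma(Y,\xi_1,\dots,\xi_N)]\le\mathbb P((Y,\zeta_1,\dots,\zeta_N)\in\Gamma).
$$

The distance is therefore at most $\mathbb E(1-V_N^2)_+\le2\,\mathbb E(1-V_N)_+$, and the claim follows from the Cauchy–Schwarz inequality. □

**Lemma A.3.** *Let $X$ be a continuous local martingale on $[0,k]$ with $\langle X\rangle_v=A_v=\int_0^va_s\,ds$ and $a>0$. Let $\boldsymbol c^X$ collect its candlesticks over the $k$ unit intervals, and put*

$$
D=\sum_{j=1}^kD_j,\qquad D_j=(a_j-1)^2+\int_{j-1}^j\frac{(a_v-a_j)^2}{j-v}\,dv.
$$

*There is a universal constant $C$ such that, for every $Y$ known at time zero and $\boldsymbol\zeta$ independent of $Y$,*

$$
d_{\rm TV}\big((Y,\boldsymbol c^X),(Y,\boldsymbol\zeta)\big)\le C\sqrt{\mathbb E[D\wedge1]}.
$$

**Proof of Lemma A.3.** Continue $X$ after time $k$ as an independent Brownian motion. By the Dambis–Dubins–Schwarz theorem, $X_v=B_{A_v}$, where $B$ is a Brownian motion in the time-changed filtration $(\mathcal G_x)$. The $j$th candlestick of $X$ is that of $B$ over $[A_{j-1},A_j]$.

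The length of this interval depends on the path inside it. We shall cut it into infinitely many pieces, with lengths close to $1/2,1/4,\dots$, so that each length is known when its piece begins.

*Step 1: prediction errors.* Fix $j$ and suppress it in the notation. Put $v_m=j-2^{-m}$ for $m\ge0$, and $v_{-1}=v_0$. Let $\hat a_0=\hat a_1=1$. For $m\ge2$, let $\hat a_m$ be the average of $a$ over $[v_{m-2},v_{m-1}]$. Define

$$
d_m=2^m\int_{v_{m-1}}^j|a_v-\hat a_m|\,dv\quad(m\ge0),\qquad d_{-1}=d_0.
$$

Let $\beta_i$ be the root mean square of $a_v-a_j$ over $[v_i,v_{i+1}]$. Then $\sum_{i\ge0}\beta_i^2\le2D_j$ and $|\hat a_m-a_j|\le\beta_{m-2}$ for $m\ge2$. Also,

$$
d_m\le2|\hat a_m-a_j|+\sum_{i\ge(m-1)\vee0}2^{m-i-1}\beta_i.
$$

Young's convolution inequality gives the first of the following bounds, and $\sup_i\beta_i\le\sqrt{2D_j}$ gives the second:

$$
\sum_md_m^2\le CD_j,\qquad \sup_{m\ge0}\big|2^m(A_j-A_{v_m})-1\big|\le C\sqrt{D_j}.\tag{A.2}
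$$

*Step 2: the partition.* We define $(\mathcal G_x)$-stopping times $x_m=x_{j,m}$. Start with $x_{1,0}=0$, and let $x_{j+1,0}=\lim_mx_{j,m}$. Given $x_m$, put $\tau_m=A^{-1}(x_m)$ and form the proposal

$$
\tilde\delta_{m+1}=2^{m+1}\hat a_m(j-\tau_m)-2.
$$

Accept it, setting $\delta_{m+1}=\tilde\delta_{m+1}$, if two conditions hold. First, $\tau_m\ge v_{m-1}$. Second, its square plus the squares of all earlier accepted proposals, over all candlesticks, is at most $1/4$. Otherwise set $\delta_{m+1}=0$. Finally, let

$$
x_{m+1}=x_m+2^{-m-1}(1+\delta_{m+1}).
$$

The first condition makes $\delta_{m+1}$ measurable with respect to $\mathcal G_{x_m}$. The second ensures that $\sum_{j,m}\delta_{j,m}^2\le1/4$ always.

*Step 3: the partition is exact when $D$ is small.* By (A.2), there is a universal $d_*\in(0,1)$ such that on $\{D\le d_*\}$,

$$
\sum_{j}\sum_{m\ge0}(4d_{j,m-1}+2d_{j,m})^2\le CD\le\tfrac14,\qquad A_j-A_{v_m}\ge\tfrac34\,2^{-m}\quad\text{for all }j\text{ and }m\ge0.\tag{A.3}
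$$

Work on this event, and suppose that $x_{j,0}=A_{j-1}$. Write $A_j-x_m=2^{-m}(1+\eta_m)$. We show by induction that

$$
v_{m-1}\le\tau_m<j,\qquad|\eta_m|\le2d_{m-1}.\tag{A.4}
$$

This is clear for $m=0$. Assume it for $m$, and set $e_m=2^m\int_{\tau_m}^j(a_v-\hat a_m)\,dv$. Then $|e_m|\le d_m\le1/4$ and

$$
\tilde\delta_{m+1}=2(\eta_m-e_m),\qquad|\tilde\delta_{m+1}|\le4d_{m-1}+2d_m.
$$

All earlier proposals obey the corresponding bound, so (A.3) shows that this one is accepted. Substitution gives $\eta_{m+1}=2e_m$. Thus $0<A_j-x_{m+1}\le\frac34 2^{-m}$, and (A.3) yields $v_m\le\tau_{m+1}<j$. This proves (A.4).

It follows that $x_{j,m}\to A_j$, so the induction passes to the next candlestick. We have also shown that $\sum\delta_{j,m}^2\le CD$ on $\{D\le d_*\}$. Since the sum never exceeds $1/4$,

$$
\sum_{j,m}\delta_{j,m}^2\le C(D\wedge1)\quad\text{everywhere}.\tag{A.5}
$$

*Step 4: comparison of laws.* For $m\ge1$, let $\xi_{j,m}$ be $2^{m/2}$ times the close, high and low of $B$ over $[x_{j,m-1},x_{j,m}]$, measured from the open. By the strong Markov property, its conditional law at the start of the piece is that of $(1+\delta_{j,m})^{1/2}\zeta_1$.

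Apply Lemma A.2 to the pieces with $m\le N$, in chronological order, and let $N\to\infty$. By (A.5), the array $(\xi_{j,m})$ is, jointly with $Y$, within distance $C\sqrt{\mathbb E[D\wedge1]}$ of an array of independent copies of $\zeta_1$ that is independent of $Y$.

Let $\Phi$ be the fixed measurable map that concatenates the candlesticks $2^{-m/2}\xi_m$, $m\ge1$. Its close is the sum of their closes. Its high and low are the extremes of their highs and lows, each shifted by the sum of the preceding closes. Applied to independent copies of $\zeta_1$, the map produces a copy of $\zeta_1$. Applied to $(\xi_{j,m})_{m\ge1}$, it produces $c_j^X$ on $\{D\le d_*\}$, by Step 3 and the continuity of $B$. Since $\mathbb P(D>d_*)\le\mathbb E[D\wedge1]/d_*$, the lemma follows. □

**Proof of Theorem 1.** In this proof, constants may depend on $K_m$. Replace $\sigma_s$ by $\tilde\sigma_s=\sigma_{s\wedge T_m}$, replace $b_s$ by $b_s1_{\{s\le T_m\}}$, and delete $J$. Call the resulting price $\tilde P$. The vector $\boldsymbol c/\sigma_{s_n}$ is unchanged outside an event of probability at most $\mathbb P(T_m\le T)+K_mk\Delta_n$.

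Remove the drift on the window by Girsanov's theorem. The new measure $\mathbb P'$ agrees with $\mathbb P$ on $\mathcal F_{s_n}$. The ratio of drift to volatility is bounded, so the relative entropy is at most $Ck\Delta_n$. Therefore

$$
d_{\rm TV}(\mathbb P,\mathbb P')^2\le\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2\le Ck\Delta_n.
$$

Under $\mathbb P'$, Lemma A.3 applies to

$$
X_v=\frac{\tilde P_{s_n+v\Delta_n}-\tilde P_{s_n}}{\tilde\sigma_{s_n}\sqrt{\Delta_n}},\qquad a_v=\frac{\tilde\sigma^2_{s_n+v\Delta_n}}{\tilde\sigma^2_{s_n}}.
$$

Assumption 1 gives $\mathbb ED\le C\Lambda_n$. From $d\mathbb P'\le2\,d\mathbb P+2(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$ we obtain $\mathbb E'[D\wedge1]\le C(\Lambda_n+k\Delta_n)$. Adding the three errors, and recalling that the distance is at most one, proves (2.2). □

For Theorem 2 we need the behavior of $\hat f_k$ as $k\to\infty$. Let $\dot\ell$ be the score of $(g_\theta)$ at zero, and set

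$$
\Xi_k=k^{-1/2}\sum_{j\le k}\dot\ell(\zeta_j),\qquad Z_k(v)=\prod_{j\le k}\frac{g_{v/\sqrt k}(\zeta_j)}{g(\zeta_j)}.
$$

Differentiability in quadratic mean implies local asymptotic normality (Van der Vaart, 1998, Theorem 7.2). That is, for each $v$,

$$
\log Z_k(v)=v\Xi_k-Iv^2/2+o_p(1),\qquad\Xi_k\xrightarrow{d}\mathcal N(0,I).\tag{A.6}
$$

The next proof follows the method of Ibragimov and Has'minskii (1981).

**Lemma A.4.** *For either loss, $\sqrt k\log\hat f_k(\boldsymbol\zeta)=p\,\Xi_k/I+o_p(1)$ as $k\to\infty$.*

**Proof of Lemma A.4.** A change of variables gives

$$
\frac{\mathcal M_q(\boldsymbol\zeta)}{\mathcal M_0(\boldsymbol\zeta)}=\frac{\int e^{-qv/\sqrt k}Z_k(v)\,dv}{\int Z_k(v)\,dv}.
$$

By (A.1), $\mathbb E|Z_k^{1/2}(v)-Z_k^{1/2}(v')|^2\le I(v-v')^2/4$. It also gives $\mathbb EZ_k^{1/2}(v)\le e^{-c_1|v|}$ for $|v|\ge1$ and some $c_1>0$.

On a unit interval $U=[i,i+1]$, the largest increment of $Z_k^{1/2}$ between neighboring dyadic points of level $m$ has mean at most $C2^{-m/2}$. Summing over $m$ and using continuity shows that $\mathbb E\sup_UZ_k^{1/2}\le C$. Hence

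$$
\mathbb E\Big(\int_UZ_k\Big)^{1/2}\le\Big(\mathbb E\sup_UZ_k^{1/2}\Big)^{1/2}\Big(\mathbb E\int_UZ_k^{1/2}\Big)^{1/2}\le Ce^{-c_1|i|/2}.
$$

By subadditivity of the square root, $\int_{|v|>N}e^{c_1|v|/2}Z_k(v)\,dv\to0$ in probability as $N\to\infty$, uniformly in $k$.

Put $\tilde Z_k(v)=\exp(v\Xi_k-Iv^2/2)$. For fixed $v$, the variables $Z_k(v)$ have mean at most one and a limit law with mean one, so they are uniformly integrable. Restrict to events on which $|\Xi_k|$ is bounded. Then (A.6) and dominated convergence show that $\int_{-N}^N|Z_k-\tilde Z_k|\,dv=o_p(1)$.

Finally, $\sqrt k(e^{-qv/\sqrt k}-1)\to-qv$ locally uniformly, and its absolute value is at most $Ce^{c_1|v|/2}$ for large $k$. Thus

$$
\sqrt k\,(\mathcal M_q/\mathcal M_0-1)=-q\,\frac{\int v\tilde Z_k(v)\,dv}{\int\tilde Z_k(v)\,dv}+o_p(1)=-q\,\Xi_k/I+o_p(1).
$$

Take $q=p$ and $q=2p$. □

**Proof of Theorem 2.** *Step 1: transfer to the Brownian model.* The function $x\mapsto M\wedge kL(e^{x/\sqrt k})$ is Lipschitz, with a constant that depends only on $M$. As $k\to\infty$, it converges uniformly to $M\wedge(L''(1)x^2/2)$.

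Assumption 1 and $k\omega(h_n)^2\to0$ give $\sqrt k\log(\sigma_t/\sigma_{s_n})=o_p(1)$. By Theorem 1 with $Y=\sigma_{s_n}$,

$$
R_{n,M}(S;\lambda)=\mathbb E\left[M\wedge kL\!\left(\frac{f_n(\lambda Y\boldsymbol\zeta)}{(\lambda Y)^p}\right)\right]+o(1),\tag{A.7}
$$

uniformly in $f_n$ and $\lambda$. Part (a) follows from these facts, by monotone convergence for fixed $k$ and by Lemma A.4 for $k\to\infty$.

*Step 2: reduction to equivariant rules.* Let $\rho_{k,M}$ be the infimum of $\mathbb E[M\wedge kL(f(\boldsymbol\zeta))]$ over equivariant $f$. Write $\boldsymbol\zeta=w\boldsymbol y$.

Average the expectation in (A.7) over $\log\lambda\in[-N,N]$, and substitute $x=\lambda Yw$. The argument of $L$ becomes $w^pf_n(x\boldsymbol y)/x^p$. For each fixed $x$, this is an equivariant function of $\boldsymbol\zeta$. Replacing the random range of $\log x$ by $[-N,N]$ changes the average by at most $M\,\mathbb E[1\wedge(|\log(Yw)|/N)]$, which vanishes as $N\to\infty$.

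The supremum over $\lambda$ of the expectation in (A.7) is therefore at least $\rho_{k,M}$. For (b), it remains to show that

$$
\lim_{M\to\infty}\liminf_{n\to\infty}\rho_{k,M}\ge\rho.\tag{A.8}
$$

By Theorem 1, it suffices to prove (c) with $\boldsymbol\zeta$ in place of $\boldsymbol c$.

*Step 3: fixed $k$.* Given $\boldsymbol y$, the density of $w$ is proportional to $x^{3k-1}\prod_jg(xy_j)$. Hence $\mathbb E[w^q\mid\boldsymbol y]=\mathcal M_q(\boldsymbol y)/\mathcal M_0(\boldsymbol y)$, which is almost surely positive and finite. Every equivariant rule has the form $z(\boldsymbol y)\hat f_k(\boldsymbol\zeta)$ almost surely. Define

$$
\Psi_M(z)=\mathbb E[M\wedge kL(z\hat f_k(\boldsymbol\zeta))\mid\boldsymbol y],\qquad z\in[0,\infty],
$$

with $L$ extended by its limits. These functions are continuous and increase with $M$ to $\Psi_\infty$. Direct minimization using (2.3) shows that $\Psi_\infty$ has the unique minimizer $z=1$. Minima of increasing continuous functions on a compact set converge to the minimum of the limit. Thus $\rho_{k,M}\ge\mathbb E\min\Psi_M\uparrow\rho$, which proves (A.8).

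For the same reason, for each $\varepsilon>0$ the gap $\Gamma_M=\min_{|z-1|\ge\varepsilon}\Psi_M-\min\Psi_M$ has an almost surely positive limit. Suppose that $f_n=z_n\hat f_k$ has upper risk $\rho$. Then, for all $M$ and $\eta>0$,

$$
\limsup_n\mathbb P(|z_n-1|\ge\varepsilon)\le\mathbb P(\Gamma_M<\eta)+\frac{\rho-\mathbb E\min\Psi_M}{\eta}.
$$

Letting $M\to\infty$ and then $\eta\to0$ proves (c).

*Step 4: $k\to\infty$.* Suppose that, along a subsequence, equivariant rules $f_n$ satisfy

$$
\limsup_n\mathbb E[M\wedge kL(f_n(\boldsymbol\zeta))]\le\rho'<\infty\quad\text{for every }M.\tag{A.9}
$$

Then $V_n=\sqrt k\log f_n(\boldsymbol\zeta)$ is tight. Along a further subsequence it converges in law to some $V$ with $L''(1)\mathbb EV^2/2\le\rho'$.

By equivariance, the law of $\sqrt k(\log f_n(e^\theta\boldsymbol\zeta)-p\theta)$ does not depend on $\theta$. So $\log f_n$ is a regular estimator of $p\theta$ in Hájek's sense. The convolution theorem states that $V$ is then distributed as a $\mathcal N(0,p^2/I)$ variable plus an independent one. If the latter is zero, then $V_n=p\,\Xi_k/I+o_p(1)$. See Van der Vaart (1998, Theorem 8.8 and Lemma 8.14). Consequently $\rho'\ge\rho$, and this expansion holds if $\rho'=\rho$.

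Let $\rho'$ be the left side of (A.8), which is finite by Lemma A.4. For $M=1,2,\dots$, choose increasing indices $n_M$ and equivariant rules whose $M$-truncated Brownian risk is at most $\rho'+1/M$. They satisfy (A.9), so (A.8) follows. For (c), apply the argument with $\rho'=\rho$ to every subsequence of the given rules, and compare with Lemma A.4. □

The proof of Theorem 3 uses the tent function $\varphi(x)=(1-|2x-1|)_+$ and the constant $\alpha=\frac14\int_1^2e^{-x/2}\varphi(x-1)\,dx>0$. The last lemma shows how a number $\theta$ can be encoded in a closing price.

**Lemma A.5.** *Let $Q\ge4$, $\delta\in(0,1]$, $|\theta|\le1$ and $\nu_m=\nu_0Q^m$, with $\nu_0\ge\delta^{-1/2}$. Let $0\le\epsilon_m\le\bar\epsilon\le1/2$ for $1\le m\le\bar m$, and put $\mathcal E=\sum_m\epsilon_m^2$. On $[1-\delta,1]$, let $X$ start from $x_0$ and solve $dX_v=\sqrt{a_v}\,dW_v$, where*

$$
a_v=1-\theta\sum_m\epsilon_m\,\varphi\big(\nu_m^2(1-v)-1\big)\sin(\nu_mX_v).
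$$

*Then*

$$
\sum_m\epsilon_m\sin(\nu_mX_1)=\alpha\theta\mathcal E+U_0+U_1+U_2,\tag{A.10}
$$

*where $|U_0|\le1$, $U_0=0$ if $x_0=0$, and, with a universal $C$,*

$$
\mathbb EU_1=0,\qquad\mathbb EU_1^2\le C\mathcal E,\qquad|U_2|\le C(Q^{-2}+\bar\epsilon)\mathcal E.
$$

*Moreover, $a_{1-\delta}=a_1=1$ and*

$$
\mathbb E(a_v-a_{v'})^2\le C\max_m\epsilon_m^2\big(1\wedge\nu_m^2|v-v'|\big).\tag{A.11}
$$

**Proof of Lemma A.5.** The summands defining $a$ have disjoint time supports inside $(1-\delta,1)$, so $|a-1|\le\bar\epsilon$. The coefficient is Lipschitz in $X$, so there is a unique strong solution. The $m$th summand is bounded by $\epsilon_m$. Its Lipschitz constants in time and space are at most $2\epsilon_m\nu_m^2$ and $\epsilon_m\nu_m$. At most two summands contribute to $a_v-a_{v'}$, and (A.11) follows.

Apply Itô's formula to $\sum_m\epsilon_me^{-\nu_m^2(1-v)/2}\sin(\nu_mX_v)$. The initial value is $U_0$, which has the stated properties since $\nu_m^2\delta\ge Q^{2m}$. The stochastic integral has mean zero and variance at most

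$$
C\sum_{m,i}\epsilon_m\epsilon_i\frac{\nu_m\nu_i}{\nu_m^2+\nu_i^2}\le C\sum_{m,i}\epsilon_m\epsilon_iQ^{-|m-i|}\le C\mathcal E.
$$

The drift term is

$$
\frac\theta2\sum_{m,i}\epsilon_m\epsilon_i\int_0^\delta\nu_m^2e^{-\nu_m^2h/2}\varphi(\nu_i^2h-1)\sin(\nu_mX_{1-h})\sin(\nu_iX_{1-h})\,dh.
$$

Each integral is bounded in absolute value by $xe^{-x/2}$ with $x=Q^{2(m-i)}$, and hence by $CQ^{-2|m-i|}$. The terms with $m\ne i$ therefore contribute at most $CQ^{-2}\mathcal E$. The diagonal terms sum to $\theta\sum_m\epsilon_m^2(\alpha-Y_m)$, where

$$
Y_m=\frac14\int_0^\delta\nu_m^2e^{-\nu_m^2h/2}\varphi(\nu_m^2h-1)\cos(2\nu_mX_{1-h})\,dh.
$$

Let $\mathcal H_m$ be the information at time $1-\nu_m^{-2}$. Then $Y_m$ is $\mathcal H_m$-measurable and $|Y_m|\le\alpha$. For $v'<v$, Itô's formula applied to $s\mapsto e^{-\nu^2(v-s)/2}\cos(\nu X_s)$ gives

$$
\big|\mathbb E[\cos(\nu X_v)\mid\mathcal F_{v'}]\big|\le e^{-\nu^2(v-v')/2}+\bar\epsilon.
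$$

Thus $|\mathbb E[Y_m\mid\mathcal H_{m-1}]|\le\alpha(e^{-2(Q^2-2)}+\bar\epsilon)$. These conditional means go into $U_2$. The centered terms are martingale differences, and their sum has variance at most $C\sum_m\epsilon_m^4\le C\mathcal E$. They go into $U_1$, together with the stochastic integral. □

**Proof of Theorem 3.** In each case we select a subsequence whose windows $[\Delta_n,h_n]$ do not overlap, and set $\sigma=1$ outside these windows. Finitely many indices may be discarded. We take $P=\int\sigma\,dW$. In all the constructions $\sigma$ is continuous, bounded and bounded away from zero, with $\sigma_0=1$.

*Part (a).* Choose the subsequence so that $k\omega(h_n)^2\ge c$. Then $k\to\infty$, and concavity gives $k^{-1/2}\le C\omega(k\Delta_n)$. On each selected window, set

$$
\log\sigma_s=k^{-1/2}\varphi\big((s-\Delta_n)/(k\Delta_n)\big).
$$

Within a window, $|\sigma_s-\sigma_{s'}|\le C\omega(k\Delta_n)|s-s'|/(k\Delta_n)\le C\omega(|s-s'|)$. Since $\sigma=1$ at the endpoints of each window, Assumption 1 follows.

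Volatility is deterministic, so for every $n$ the vector $\boldsymbol c$ has the law of $(e^{\theta_j}\zeta_j)_{j\le k}$ for known constants $\theta_j$. By Lemma A.4, the equivariant estimator $S_n=\hat f_k((e^{-\theta_j}c_j)_{j\le k})$ has $\overline R(S)=\rho$.

Along the subsequence, $\theta_j=k^{-1/2}\varphi(j/k)+O(k^{-3/2})$. Replace $\varphi$ by a step function $\tilde\varphi$. Then (A.6) on each step, Lemma A.4 and Le Cam's third lemma give the limit law $\mathcal N(p\int_0^1\tilde\varphi,\,p^2/I)$ for $\sqrt k\log\hat S_n$. By Lemma A.2, the replacement changes the law of the data by at most $C\|\varphi-\tilde\varphi\|_\infty+o(1)$ in total variation. Letting $\tilde\varphi\to\varphi$, we obtain $\sqrt k\log\hat S_n\xrightarrow{d}\mathcal N(p/2,p^2/I)$. Hence $\overline R(\hat S)\ge\rho(1+I/4)>\rho$.

*Part (b): common construction.* Given $K\ge1$ and $Q\ge4$, put $\epsilon_m=K\omega(\Delta_nQ^{-2m-6})$ and $\bar\epsilon=K\omega(\Delta_n)$. Monotonicity of $\omega$ gives

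$$
\sum_{m=1}^\infty\epsilon_m^2\ge K^2\left(\frac1{2\log Q}\int_0^{\Delta_n}\frac{\omega(x)^2}x\,dx-4\omega(\Delta_n)^2\right).\tag{A.12}
$$

Measure time in units of $\Delta_n$, and measure prices from the open of the current candlestick in units of $\sqrt{\Delta_n}$. In a first part of each selected window we keep $\sigma=1$ and compute a statistic $Z>0$. If $Z\notin[1/Q,Q]$, we keep $\sigma=1$ for the rest of the window. Otherwise we take $\sigma^2=a$ from Lemma A.5, with $\nu_0=Q^2/Z$, on the intervals specified below. Each window uses only its own increments of $W$, so the process is well defined.

Since $\nu_m\le Q^{m+3}$, we have $\epsilon_m\le K\omega(\Delta_n\nu_m^{-2})$. Since $\omega$ is nondecreasing and $\omega(x)^2/x$ is nonincreasing, it follows that

$$
\epsilon_m^2\big(1\wedge(\nu_m^2x/\Delta_n)\big)\le K^2\omega(x)^2\qquad(x>0).
$$

Applied conditionally, (A.11) thus verifies Assumption 1(ii) within each perturbed interval. The bound extends to all pairs of times because $\sigma=1$ at the endpoints of these intervals. Continuity at time zero follows from $\bar\epsilon\to0$.

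*Part (b): fixed $k$.* Here the integral in (1.1) must diverge. Take $K=1$, $Q=\omega(\Delta_n)^{-1/2}\to\infty$ and $\delta=Q^{-2}$. By (A.12), we can choose $\bar m$ so that $\mathcal E\ge Q^3$.

Use only the first candlestick. Let $Z$ be the maximum of its path $X$ over $[0,1-\delta]$. Apply Lemma A.5 on $[1-\delta,1]$ with $\theta=Q^{-1}\log Z$. Define the equivariant estimator

$$
S_n=\big(u_1e^{-Q\hat\theta}\big)^p,\qquad\hat\theta=\frac1{\alpha\mathcal E}\sum_{m\le\bar m}\epsilon_m\sin\big(Q^{m+2}r_1/u_1\big),
$$

with $S_n=0$ if $u_1=0$.

Clearly $\mathbb P(Z\in[1/Q,Q])\to1$. Also $\mathbb P(u_1=Z)\to1$, because $Z-X_{1-\delta}$ is distributed as $|B_{1-\delta}|$ while the later oscillation of $X$ is $O_p(\sqrt\delta)$. On these events, (A.10) gives $Q(\hat\theta-\theta)=O_p(Q^{-1/2})$. Hence $S_n\to1=\sigma_0^p$ in probability along the subsequence, and $\underline R(S)=0$. If $(k+1)\Delta_{n+1}\le\Delta_n$ for all $n$, the windows never overlap and no subsequence is needed.

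*Part (b): $k\to\infty$.* Choose the subsequence so that $k\int_0^{\Delta_n}\omega(x)^2x^{-1}dx\ge c_2>0$. Fix $N\ge1$, $Q$ and $K$. Since $k\omega(\Delta_n)^2\to0$, (A.12) allows us to choose $\bar m$ so that $k\mathcal E\ge K^2c_2/(3\log Q)$ for large $n$.

Let $k_1=\lfloor k/2\rfloor$, and put

$$
Z=\Big(k_1^{-1}\sum_{j\le k_1}r_j^2\Big)^{1/2},\qquad V_n=\sqrt k\log Z,\qquad\theta=\max\{-1,\min\{V_n/N,1\}\}.
$$

Then $V_n\xrightarrow{d}V\sim\mathcal N(0,1)$ and $\mathbb P(Z\in[1/Q,Q])\to1$. In each of the remaining $k-k_1$ candlesticks, apply Lemma A.5 with this $\theta$, $\delta=1$ and $x_0=0$. Define the equivariant estimator

$$
S_n=\big(Ze^{-N\hat\theta/\sqrt k}\big)^p,\qquad\hat\theta=\frac1{\alpha(k-k_1)\mathcal E}\sum_{j>k_1}\sum_{m\le\bar m}\epsilon_m\sin\big(Q^{m+2}r_j/Z\big),
$$

with $S_n=0$ if $Z=0$.

Given $Z$, the remaining candlesticks are independent. On $\{Z\in[1/Q,Q]\}$, (A.10) therefore gives

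$$
\mathbb E[(\hat\theta-\theta)^2\mid Z]\le C\left(\frac{\log Q}{K^2c_2}+Q^{-4}+\bar\epsilon^2\right).
$$

Now $\sqrt k\log S_n=p(V_n-N\theta)+pN(\theta-\hat\theta)$. The uniform convergence of the truncated loss noted in the proof of Theorem 2 yields

$$
\underline R(S)\le L''(1)p^2\left(\mathbb E(|V|-N)_+^2+CN^2\Big(\frac{\log Q}{K^2c_2}+Q^{-4}\Big)\right).
$$

Choosing first $N$, then $Q$, and then $K$ sufficiently large makes the right side smaller than $\varepsilon$. □
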